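# A GLOBAL SIGN LAW FOR CONFORMAL PREDICTION WITH POOLED TRANSPORT UNDER LABEL SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conf-OT shrinks the conformal prediction sets of a zero-shot classifier by balancing its probabilities over the pooled calibration and query inputs. When query class proportions move by $\delta$, this step can reduce coverage. For more than two classes, the existing explanation is an expansion at $\delta=0$ in a smooth, class-symmetric population model. We prove a global law. In the same model, without the smooth expansion, every nonzero shift causes undercoverage. The shortfall lies between constant multiples of $\lambda\|\delta\|_2^2$ on the whole simplex, where $\lambda$ is the query fraction. For bounded logits that rank classes consistently with the posterior, the law holds after any number of Sinkhorn iterations. Under a density bound, it holds with $N$ calibration examples once $\lambda\|\delta\|_2$ exceeds a constant times $\sqrt{\log N/N}$. We also find the exact worst-case shortfall. Without symmetry, pooling never improves the coverage of an informative two-class model, but it can improve coverage with three classes. For true posteriors, an area law survives without symmetry: to leading order, pooling enlarges the area under the shortfall curve by $\lambda$ times a $\chi^2$ divergence.

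## 1 INTRODUCTION

Split conformal prediction turns class probabilities into sets that contain the true label with a prescribed probability (Vovk et al., 2005). Conf-OT first adjusts those probabilities by optimal transport, so that their average over calibration and query images matches the calibration label frequencies (Silva-Rodríguez et al., 2025). Under label shift, these frequencies no longer describe the pool.

Anonymous (2026) reports that mean coverage can then fall to 69.3% at a 90% target. Theorem 1 of that paper explains the effect in a class-symmetric population model with converged transport. Assuming a smooth expansion, it gives

$$\mathrm{cov}-(1-\alpha)=-\lambda\frac{a_Da_C}{a_J}\|\delta\|_2^2+O(\|\delta\|^3). \tag{1}$$

This determines the sign in an unspecified neighborhood of zero. Outside it, the sign is proved only for two classes and $\lambda=1/2$. The reported losses, however, involve many classes, large shifts, three Sinkhorn iterations and finite samples.

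We replace the expansion by an ordering argument. Sort the classes by their fitted biases. Every initial segment of this list gains predicted probability on every image, so the marginal constraint forces that segment to have lost query mass. Class coverages follow the same order as the biases. Summation by parts then writes the shortfall as a sum of nonnegative terms.

We make three contributions.

- We prove the sign law and two-sided quadratic growth for all class counts, query fractions and shifts, under weaker hypotheses than those of Eq. (1). We also give an explicit nonasymptotic form of Eq. (1) (Theorems 1 and 2).
- We extend the law to finitely many iterations and finite samples, including the reuse of calibration labels in the transport target (Theorems 3 and 4).
- We determine the worst-case shortfall and establish what can fail, and what remains true, without class symmetry (Theorems 5–7).

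## 2 RELATED WORK

**Transductive conformal scores.** Scores may depend on unlabeled queries if they remain exchangeable (Gazin et al., 2024). Conf-OT and LATA adapt vision–language models in this spirit (Silva-Rodríguez et al., 2025; Bozorgtabar et al., 2026). The closest work is Anonymous (2026). We take from it the population model, the description of transport as a shared logit bias and the coverage identity in Eq. (3). Sharma & Dutta (2026) and Akhtar & Tanveer (2026) measure poor worst-class coverage of Conf-OT under domain shift. Our results concern marginal coverage under pure label shift.

**Label shift and marginal constraints.** Reweighted calibration restores coverage when the prior ratio is known (Podkopaev & Ramdas, 2021), and a confusion matrix can be used to estimate that ratio (Lipton et al., 2018). Shin et al. (2024) bound the accuracy lost when transport uses an incorrect label marginal. We determine the direction and size of the resulting coverage error.

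**Order and contraction.** Softmax has the gross-substitutes property, which underlies comparison principles for entropic transport (Léger & Sylvestre, 2025; Fahli & Galichon, 2026). Our cut inequality is an elementary quantitative instance of this property. Our coordinate swaps follow the theory of arrangement-increasing functions (Hollander et al., 1977). Contraction of Sinkhorn scaling is classical (Franklin & Lorenz, 1989). We prove the forms of these tools that we need and use them to control coverage.

## 3 POOLED TRANSPORT UNDER ARBITRARY LABEL SHIFT

### 3.1 Margins and coverage shortfall

Let $z\in\mathbb R^K$, $K\ge2$, be the temperature-scaled logits and let $p=\mathrm{softmax}(z)$. The law $P_y$ of $z$ given $Y=y$ is shared by calibration and query data. The calibration prior is $\pi>0$ and the query prior is $\pi+\delta$. For a query fraction $\lambda\in(0,1]$, the pool has prior $w=\pi+\lambda\delta$. We write $\mathbb E_y$ for expectation under $P_y$ and $\mathbb E_w=\sum_yw_y\mathbb E_y$.

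A bias $v\in\mathbb R^K$ gives probabilities and margins

$$p^v_k=\frac{p_ke^{v_k}}{Z_v},\qquad Z_v=\sum_kp_ke^{v_k},\qquad V_y(v)=\log\frac{p^v_y}{1-p^v_y}.$$

Write $\operatorname{osc}v=\max_kv_k-\min_kv_k$. Converged pooled transport uses the bias $b$ that solves

$$\mathbb E_w\,p^b=\pi. \tag{2}$$

This bias exists and is unique up to an additive constant (Appendix A.1). We absorb the no-shift bias into the logits, so that $\mathbb E_\pi p=\pi$.

The score $1-p^v_y$ of Sadinle et al. (2019) yields sets $\{y:V_y(v)\ge t\}$, with class coverages $F_y(v,t)=P_y(V_y(v)\ge t)$. A threshold is *calibrated* for $v$ if $\langle\pi,F(v,t)\rangle=1-\alpha$, where $\alpha\in(0,1)$. If an atom prevents equality, labels with margin exactly $t$ are kept with a common probability, which we include in $F$. At the calibrated threshold for $b$, the shortfall is

$$L=(1-\alpha)-\langle\pi+\delta,F(b,t)\rangle=-\langle\delta,F(b,t)\rangle. \tag{3}$$

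Let $C_{\cdot y}=\mathbb E_yp$ and $J=\mathbb E_\pi[\mathrm{Diag}(p)-pp^\top]$. We keep the hypothesis labels of Anonymous (2026).

- **(H1)** $a_C=\mathbb E_1[p_1-p_2]>0$.
- **(H2)** The distribution function $G$ of the calibration margin $U=V_Y(0)$ satisfies $G(t_0)=\alpha$ and $G'(t_0)=g_0\in(0,\infty)$ at some $t_0$. We set $a_D=Kg_0/(K-1)$.
- **(H3)** $a_J=K\,\mathbb E_\pi[p_1p_2]>0$. This is automatic for real-valued logits.
- **(H4)** The calibration law of $(z,Y)$ is unchanged when classes are permuted.

Under (H4), $\pi$ is uniform, and $C$ and $J$ act on zero-sum vectors as the scalars $a_C$ and $a_J$. Moreover $\partial_{v_y}F_y(0,t_0)=g_0$, so (H2) follows from the condition $a_D>0$ used for Eq. (1). Under (H4), the unadapted predictor has population coverage $1-\alpha$ for every query prior. The whole shortfall is therefore due to pooling.

### 3.2 Global sign and quadratic growth

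**Theorem 1 (Global sign law).** *Assume (H1) and (H4). The following hold for every $\lambda\in(0,1]$ and every query prior.*

*(a) At every threshold $t$, the gap $\Delta(t)=-\langle\delta,F(b,t)\rangle$ is nonnegative. Also $L\ge0$ at every level $\alpha$, and*

$$\int_{\mathbb R}\Delta(t)\,dt\ \ge\ \sum_y\delta_y\log(1+\lambda a_CK\delta_y).$$

*(b) If (H2) also holds, there are constants $0<c_1\le c_2<\infty$, depending only on the calibration law and $\alpha$, such that*

$$c_1\lambda\|\delta\|_2^2\ \le\ L\ \le\ c_2\lambda\|\delta\|_2^2. \tag{4}$$

Part (a) says that true-label scores are stochastically worse on queries than on calibration data. It needs no regularity assumption. Part (b) gives strict undercoverage for every $\delta\ne0$, including shifts that remove classes entirely. Its only regularity requirement is one derivative of $G$ at one point.

### 3.3 Explicit constants

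Three quantities control the accuracy of the coefficient in Eq. (1):

$$\omega=\operatorname{osc}b,\qquad \sigma=\lambda\max_y\frac{|\delta_y|}{\pi_y},\qquad \gamma=\min_{x\text{ nonconstant}}\frac{x^\top Jx}{\mathrm{Var}_\pi(x)}\in(0,1].$$

Here $\mathrm{Var}_\pi(x)$ is the variance of $x_Y$ for $Y\sim\pi$. Under (H4), $\gamma=Ka_J$.

Given $Y=y$, let $\theta=(p_k/(1-p_y))_{k\ne y}$ be the weights of the competing labels. When $U$ has a conditional density $g(u\mid\theta)$, put

$$g_-(r)=\mathbb E\operatorname*{ess\,inf}_{|u-t_0|\le r}g(u\mid\theta),\qquad g_+(r)=\mathbb E\operatorname*{ess\,sup}_{|u-t_0|\le r}g(u\mid\theta).$$

**Theorem 2 (Nonasymptotic coefficient).** *Assume (H1), (H2), (H4) and that this conditional density exists. For $0<\sigma<1$,*

$$\frac{g_-(2\omega)}{g_0}\,\frac{e^{-2\omega}}{1+\sigma}\ \le\ \frac{L}{\lambda(a_Da_C/a_J)\|\delta\|_2^2}\ \le\ \frac{g_+(2\omega)}{g_0}\,\frac{e^{2\omega}}{1-\sigma},$$

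*and $1-e^{-\omega}\le2a_C\sigma/((1-\sigma)\gamma)$.*

The two correction factors have no explicit dependence on $K$. If $g_\pm(r)=g_0+O(r)$, they recover Eq. (1) with remainder $O(\lambda^2\|\delta\|^3)$. Thus the quadratic formula is also accurate for large shifts when the query fraction is small.

## 4 FINITE ITERATIONS AND FINITE SAMPLES

### 4.1 Stopping the iteration

In the population, and up to additive constants, the iteration of Silva-Rodríguez et al. (2025) is

$$b^{1}_k=\log\frac{\pi_k}{\mathbb E_we^{z_k}},\qquad b^{T+1}=\Psi(b^T),\qquad \Psi_k(v)=\log\frac{\pi_k}{\mathbb E_w[p_k/Z_v]}. \tag{5}$$

Set $b^\infty=b$, and let $L_T$ be the shortfall of $b^T$ at its calibrated threshold. Let $\eta_y(z)=P_\pi(Y=y\mid z)$. We add one hypothesis.

- **(H5)** Almost surely, $\|z\|_\infty\le B$ for a constant $B$, and $z_i>z_j$ implies $\eta_i(z)\ge\eta_j(z)$.

Scaled cosine similarities are bounded. The ordering condition allows miscalibration, including an arbitrary temperature.

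**Theorem 3 (Every iterate undercovers).** *Assume (H1), (H2), (H4) and (H5). For every $T\in\{1,2,\dots,\infty\}$, if $\delta_i\ge\delta_j$, then*

$$b^T_j-b^T_i\ \ge\ \log\!\big(1+e^{-2B}\lambda a_C(\delta_i-\delta_j)\big), \tag{6}$$

*and $F_i(b^T,t)\le F_j(b^T,t)$ for all $t$. The bounds in Eq. (4) hold for $L_T$ with constants independent of $T$, $\lambda$ and $\delta$.*

Early stopping can therefore reduce the shortfall by at most a constant factor. Appendix A.5 shows that the ordering condition cannot simply be omitted.

### 4.2 Sampling

Draw $N\ge2$ calibration pairs and $M\ge1$ query pairs independently, and let $\lambda=M/(N+M)$. Conf-OT runs Eq. (5) with pooled sample averages in place of $\mathbb E_w$ and calibration label frequencies in place of $\pi$. Its threshold is the $\lceil(N+1)(1-\alpha)\rceil$-th largest calibration margin. The output may be arbitrary if that index exceeds $N$ or a class is absent from calibration. Let $\mathrm{cov}_{N,M,T}$ be the probability that a given query is covered.

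**Theorem 4 (Finite-sample law).** *Assume the hypotheses of Theorem 3. Suppose that the laws of $V_y(v)$ under $P_y$ have densities bounded uniformly in $y$ and $v$. Put $\epsilon_N=\sqrt{\log N/N}$. Then*

$$\big|1-\alpha-\mathrm{cov}_{N,M,T}-L_T\big|\ \le\ c_3\,\epsilon_N\big(\|\delta\|_2+\epsilon_N\big).$$

*In particular, if $\lambda\|\delta\|_2\ge c_4\epsilon_N$, then $1-\alpha-\mathrm{cov}_{N,M,T}$ lies between two positive constant multiples of $\lambda\|\delta\|_2^2$. All constants depend only on the calibration law and $\alpha$.*

Concentration alone would give an error of order $\epsilon_N$. At fixed $\lambda$, this would hide the shortfall for shifts below roughly $N^{-1/4}$. Exchangeability removes that term, so the law reaches shifts of order $N^{-1/2}$, up to the logarithm.

## 5 SHARPNESS AND THE ROLE OF SYMMETRY

### 5.1 The worst case

For any calibrated score, the vector $e=\mathbf 1-F$ of class miscoverages satisfies $\langle\pi,e\rangle=\alpha$. Its shortfall is therefore at most

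$$L^\star(\delta)=\max\{\langle\delta,e\rangle:\ e\in[0,1]^K,\ \langle\pi,e\rangle=\alpha\}.$$

**Theorem 5 (Exact worst case).** *Fix $K$, $\alpha$, $\lambda$ and a query prior, with $\pi$ uniform. The supremum of $L$ over models satisfying (H1)–(H5) is $L^\star(\delta)$. It is approached by true posteriors whose accuracy tends to one.*

For ten classes at a 90% target, coverage can thus approach one minus the largest query class proportion. Since $L^\star$ scales linearly with $\delta$, no upper constant in Eq. (4) works for all models.

### 5.2 Fixed levels without full symmetry

Without (H4), an unadapted predictor may itself gain or lose coverage. Let $L_{\rm fix}$ be the shortfall of the bias $v=0$ at its calibrated threshold. This bias corresponds to fitting transport on calibration data alone.

**Theorem 6 (Partial symmetry and a counterexample).**

*(a) If $K=2$ and $\mathbb E_1p_1>\mathbb E_2p_1$, then $L\ge L_{\rm fix}$ for all $\pi,\delta,\lambda,\alpha$.*

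*(b) Suppose the calibration law is invariant under permutations of a class subset $A$, and $\mathbb E_i[p_i-p_j]>0$ for distinct $i,j\in A$. Then $L\ge L_{\rm fix}=0$ for every shift supported on $A$. The other classes are unrestricted.*

*(c) For $K=3$ and every $\alpha<1/3$, there is a model with uniform $\pi$, true posterior $p$ and positive definite $C$ with the following properties. The map $F$ is smooth near the no-shift solution, and $L_{\rm fix}=0$ for all shifts. Nevertheless, $L<0$ for $\delta=s(3,-2,-1)$ and all sufficiently small $s\ne0$.*

Even the local sign law therefore fails for general informative, perfectly calibrated classifiers.

### 5.3 An area law without symmetry

The sign reappears after integration over probability cutoffs. Define

$$\mathcal A(v)=\int_0^1\Big[P_\pi(p^v_Y\ge q)-P_{\pi+\delta}(p^v_Y\ge q)\Big]\frac{dq}{q}.$$

The bracket is the shortfall at the nominal level that corresponds to cutoff $q$. When $p$ is the true posterior, the $\chi^2$ divergence of the query logit law from the calibration logit law is $\chi^2=\mathbb E_\pi\big[(\sum_yp_y\delta_y/\pi_y)^2\big]$.

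**Theorem 7 (Area law).** *Let $K$ and $\pi$ be arbitrary, and suppose $p=\eta$. If $\sigma\le1/2$, then*

$$\big|\mathcal A(b)-\mathcal A(0)-\lambda\chi^2\big|\ \le\ \frac{6\sigma e^{\omega}}{\gamma}\,\lambda\chi^2.$$

*Moreover, $\omega=O(\sigma)$ as $\sigma\to0$.*

Hence every sufficiently small shift that changes the logit law gives $\mathcal A(b)>\mathcal A(0)$. No symmetry or density assumption is needed.

## 6 LIMITATIONS

The results concern the score $1-p_y$ and do not cover cumulative scores such as APS. The constants in Theorems 1, 3 and 4 may depend on $K$. Theorem 4 assumes independent sampling, so it does not cover stratified splits. Theorem 7 requires a true posterior and is informative only when $\lambda\delta$ is small. We make no claim about how closely real vision–language scores satisfy these hypotheses.

## 7 CONCLUSION

In informative class-symmetric models, pooled transport lowers coverage throughout the simplex, and the shortfall has quadratic order. Under ordering and boundedness conditions, this persists for the finite-iteration, finite-sample algorithm. Without symmetry the sign can reverse at a fixed level, while for true posteriors a $\chi^2$ divergence governs the integrated effect of small shifts.

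## A PROOFS

Constants implicit in $O(\cdot)$ and $\asymp$ depend only on the calibration law and $\alpha$. For a vector $x$, write $x(S)=\sum_{k\in S}x_k$, and let $S_j=\{1,\dots,j\}$. Since $\delta$ sums to zero, every $f\in\mathbb R^K$ satisfies

$$-\langle\delta,f\rangle=\sum_{j=1}^{K-1}d_j(f_j-f_{j+1}),\qquad d_j=-\delta(S_j). \tag{7}$$

Under $P_y$, the margin is

$$V_y(v)=U+v_y-\log\sum_{k\ne y}\theta_ke^{v_k}. \tag{8}$$

In particular, $|V_y(v)-V_y(v')|\le\operatorname{osc}(v-v')$.

### A.1 The pooled bias

Equation (2) is the stationarity condition of $\Phi(v)=\mathbb E_w\log Z_v-\langle\pi,v\rangle$. This function is invariant under adding constants, and it is strictly convex modulo constants because $p>0$. Suppose $\max v=v_k=0$ and $r=\operatorname{osc}v$. Then

$$\Phi(v)\ge r\min_y\pi_y-\mathbb E_w\min(r,-\log p_k).$$

The last expectation is $o(r)$ as $r\to\infty$ by dominated convergence. Hence $\Phi$ has a unique minimizer modulo constants.

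Let $\bar J=\int_0^1\mathbb E_w[\mathrm{Diag}(p^{sb})-p^{sb}(p^{sb})^\top]\,ds$. Since $\mathbb E_wp=\pi+\lambda C\delta$,

$$\bar Jb=\mathbb E_w[p^b-p]=-\lambda C\delta. \tag{9}$$

For a probability vector $q$, we have $x^\top(\mathrm{Diag}(q)-qq^\top)x=\min_c\sum_kq_k(x_k-c)^2$. Also $e^{-\omega}p\le p^{sb}\le e^\omega p$ and $|w_y/\pi_y-1|\le\sigma$. For $\sigma<1$, these facts give

$$(1-\sigma)e^{-\omega}J\ \preceq\ \bar J\ \preceq\ (1+\sigma)e^{\omega}J. \tag{10}$$

### A.2 Three order lemmas

**Lemma 1 (Cuts).** *Let $v_1\ge\dots\ge v_K$ and $r=\operatorname{osc}v$. For $j<K$,*

$$p^v(S_j)-p(S_j)=\frac1{Z_v}\sum_{i\le j<k}p_ip_k(e^{v_i}-e^{v_k})\ \ge\ p_1p_K(1-e^{-r}).$$

*For every set $S$, $|p^v(S)-p(S)|\le r/4$.*

*Proof.* Expanding $Z_v$ gives the identity. All summands are nonnegative. Keep the term $(i,k)=(1,K)$ and use $Z_v\le e^{v_1}$. For the last claim, the log-odds of a nonempty proper subset change by at most $r$, and the logistic function is $1/4$-Lipschitz. □

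**Lemma 2 (Swaps).** *Suppose the calibration law is invariant under exchanging classes $i$ and $j$, and $v_i\ge v_j$. Let $v'$ be $v$ with these coordinates exchanged. The law of $V_j(v)$ under $P_j$ equals that of $V_i(v')$ under $P_i$. With $r=\operatorname{osc}v$,*

$$(1+e^{-r}\theta_j)(v_i-v_j)\ \le\ V_i(v)-V_i(v')\ \le\ (1+e^{r}\theta_j)(v_i-v_j).$$

*Consequently, $F_i(v,t)\ge F_j(v,t)$ for all $t$.*

*Proof.* Invariance gives the equality in law. Put $a=\sum_{k\ne i,j}\theta_ke^{v_k}$. By Eq. (8),

$$V_i(v)-V_i(v')=v_i-v_j+\int_{v_j}^{v_i}\frac{\theta_je^s}{a+\theta_je^s}\,ds.$$

The denominator is a convex combination of numbers in $[e^{\min v},e^{\max v}]$, so the integrand lies in $[e^{-r}\theta_j,e^r\theta_j]$. The last claim follows because inclusion probability is nondecreasing in the margin, also with randomized ties. □

**Lemma 3 (Spread of class coverages).** *Assume (H2) and (H4). Let $t$ be calibrated for an arbitrary bias $v$, and let $r=\operatorname{osc}v$. Then $|t-t_0|\le r$ and $\operatorname{osc}F(v,t)\asymp1-e^{-r}$.*

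*Proof.* Sort $v$ in decreasing order. Lemma 2 gives $F_1\ge1-\alpha\ge F_K$ and $\operatorname{osc}F=F_1-F_K$. By (H2), $G<\alpha$ to the left of $t_0$ and $G>\alpha$ to its right. Since $|V_y(v)-U|\le r$, calibration forces $|t-t_0|\le r$. Thus

$$F_1-F_K\le P(|U-t_0|\le2r)=O(\min(r,1))=O(1-e^{-r}).$$

For the lower bound, put $\xi=(1-e^{-r})/(K-1)$. Given $U$, the coordinates of $\theta$ are exchangeable and sum to one. Each is therefore at least $1/(K-1)$ with conditional probability at least $1/(K-1)$.

Suppose $t\ge t_0$. Under $P_K$, Jensen's inequality in Eq. (8) gives $V_K(v)\le U-\theta_1r$. Hence

$$F_K\le P_K(V_K(v)\ge t_0)\le1-\alpha-\frac{P(t_0\le U<t_0+\xi)}{K-1}.$$

Suppose instead that $t<t_0$. Under $P_1$,

$$V_1(v)\ge U-\log\big(1-\theta_K(1-e^{-r})\big)\ge U+\theta_K(1-e^{-r}).$$

Hence

$$F_1\ge P_1(V_1(v)\ge t_0)\ge1-\alpha+\frac{P(t_0-\xi\le U<t_0)}{K-1}.$$

By (H2) and monotonicity of $G$, both interval probabilities are at least a positive constant times $\xi$, uniformly over $\xi\in[0,1]$. □

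### A.3 Theorem 1 (Global sign law)

**Step 1. Sign.** Relabel the classes so that $b_1\ge\dots\ge b_K$, and let

$$\rho=\min_y\min_{i\ne k}\mathbb E_y[p_ip_k]>0.$$

Under (H4), $C\delta=a_C\delta$. Equation (9) and Lemma 1 give

$$\lambda a_Cd_j=\mathbb E_w[p^b(S_j)-p(S_j)]\ \ge\ \rho(1-e^{-\omega}),\qquad j<K. \tag{11}$$

Thus $d_j\ge0$. Lemma 2 gives $F_j\ge F_{j+1}$. Equation (7) now yields $\Delta(t)\ge0$ and $L\ge0$.

**Step 2. Area.** The coupling in Lemma 2 and Tonelli's theorem give $\int(F_j-F_{j+1})\,dt\ge b_j-b_{j+1}$. By Eq. (7), $\int\Delta\ge-\langle\delta,b\rangle$. The function $(x,y)\mapsto(x-y)\log(x/y)$ is jointly convex. Equation (9) and Jensen's inequality therefore give

$$-\lambda a_C\langle\delta,b\rangle=\mathbb E_w\sum_k(p^b_k-p_k)\log\frac{p^b_k}{p_k}\ \ge\ \lambda a_C\sum_k\delta_k\log(1+\lambda a_CK\delta_k).$$

This proves (a).

**Step 3. Growth.** Put $d=\|\delta\|_1/2\le1$. The last claim of Lemma 1, applied to $\{y:\delta_y>0\}$, gives $\omega\ge4\lambda a_Cd$. Use $1-e^{-4x}\ge x/2$ on $[0,1]$, together with Eq. (11) and $d_j\le d$, to obtain

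$$\frac{\lambda a_Cd}{2}\le1-e^{-\omega}\le\frac{\lambda a_Cd}{\rho},\qquad \frac{\rho d}{2}\le d_j\le d.$$

Equation (7) and Lemma 3 now give

$$L\asymp d\,(F_1-F_K)\asymp d\,(1-e^{-\omega})\asymp\lambda d^2\asymp\lambda\|\delta\|_2^2.\qquad\square$$

### A.4 Theorem 2 (Nonasymptotic coefficient)

**Step 1. Coverage differences.** Keep $b$ sorted, and take $i<j$. In the coupling of Lemma 2,

$$F_i-F_j=P_i\big(V_i(b')<t\le V_i(b)\big).$$

Given $\theta$, this event places $U$ in an interval of length $V_i(b)-V_i(b')$. By Lemma 3, the interval lies in $[t_0-2\omega,t_0+2\omega]$.

By (H4), we may take $g(u\mid\theta)$ symmetric in $\theta$. Every nonnegative symmetric function $f$ satisfies $\mathbb E[f(\theta)\theta_j]=\mathbb Ef(\theta)/(K-1)$. Lemma 2 therefore gives

$$\frac{K}{K-1}e^{-\omega}g_-(2\omega)(b_i-b_j)\le F_i-F_j\le\frac{K}{K-1}e^{\omega}g_+(2\omega)(b_i-b_j).$$

Since the weights in Eq. (7) are nonnegative, the same two factors bound $L/(-\langle\delta,b\rangle)$.

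**Step 2. Bias response.** Equation (9) gives $-\langle\delta,b\rangle=\lambda a_C\,\delta^\top\bar J^+\delta$. Invert Eq. (10) on zero-sum vectors, where $J=a_JI$, and combine with Step 1. This proves the two-sided bound.

**Step 3. Bias range.** The identity in Lemma 1 gives

$$p_1^b-p_1\ge\sum_kp_1p_k(1-e^{b_k-b_1}),\qquad p_K-p_K^b\ge\sum_kp_Kp_k(e^{b_k-b_1}-e^{-\omega}).$$

All terms are nonnegative, and those with a repeated index vanish. For $i\ne k$, $\mathbb E_w[p_ip_k]\ge(1-\sigma)a_J/K$. Taking expectations and adding yields

$$(1-\sigma)a_J(1-e^{-\omega})\le\lambda a_C(\delta_K-\delta_1)\le2a_C\sigma/K.\qquad\square$$

### A.5 Theorem 3 (Every iterate undercovers)

**Step 1. Contraction.** Bounded logits give $\beta\le p_k\le1$, with $\beta=e^{-2B}/K$. The Jacobian of $\Psi$ is a stochastic matrix with entries

$$\frac{\partial\Psi_k}{\partial v_l}=\frac{\mathbb E_w[p_kp^v_l/Z_v]}{\mathbb E_w[p_k/Z_v]}\ \ge\ \beta\,\frac{\mathbb E_w[p^v_l/Z_v]}{\mathbb E_w[1/Z_v]}.$$

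Every row dominates $\beta$ times the same probability vector. Integrating along a segment gives

$$\operatorname{osc}(\Psi(v)-\Psi(v'))\le(1-\beta)\operatorname{osc}(v-v'). \tag{12}$$

This argument applies to any positive target and any law of logits bounded by $B$, including an empirical law. Since $b$ is a fixed point, $b^T\to b$ modulo constants. Since $p_i/p_j\le e^{2B}$ and $\pi$ is uniform, $\operatorname{osc}b^T\le2B$ for all $T$.

**Step 2. Order is preserved.** Suppose $w_i\ge w_j$ and $v_i\le v_j$. The pooled logit law has density $h(z)=K\sum_yw_y\eta_y(z)$ with respect to the calibration law. Let $z'$ be $z$ with coordinates $i,j$ exchanged. On $E=\{z_i>z_j\}$, (H4) and (H5) give

$$h(z)-h(z')=K(w_i-w_j)(\eta_i-\eta_j)\ge0,$$
$$Z_v(z')-Z_v(z)=(p_i-p_j)(e^{v_j}-e^{v_i})\ge0.$$

Pairing $z$ with $z'$, we obtain

$$\begin{aligned}\mathbb E_w\frac{p_i-p_j}{Z_v}&=\mathbb E_\pi\Big[\mathbf 1_E(p_i-p_j)\Big(\frac{h(z)}{Z_v(z)}-\frac{h(z')}{Z_v(z')}\Big)\Big]\\&\ge e^{-\max v}\,\mathbb E_\pi\big[\mathbf 1_E(p_i-p_j)(h(z)-h(z'))\big]\\&=e^{-\max v}\,\mathbb E_w[p_i-p_j]=e^{-\max v}a_C(w_i-w_j).\end{aligned}$$

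Dividing by $\mathbb E_w[p_j/Z_v]\le e^{-\min v}$ gives

$$e^{\Psi_j(v)-\Psi_i(v)}\ge1+e^{-\operatorname{osc}v}a_C(w_i-w_j).$$

For the first iterate, repeat this calculation with $1/Z_v$ replaced by the symmetric weight $\sum_ke^{z_k}\in[Ke^{-B},Ke^B]$. This proves Eq. (6) for $T=1$. Induction and passage to the limit prove it for all $T$. Lemma 2 then orders the coverages.

**Step 3. Growth.** Sort $\delta$ in increasing order. By Eq. (6), $b^T$ is then nonincreasing, and

$$d_j=\frac1K\sum_{i\le j<k}(\delta_k-\delta_i)\asymp\|\delta\|_2.$$

Equation (6) bounds $\operatorname{osc}b^T$ below by a constant times $\lambda\|\delta\|_2$. Directly from Eq. (5), both $\operatorname{osc}b^1$ and $\operatorname{osc}\Psi(0)$ are $O(\lambda\|\delta\|_2)$. Equation (12) gives

$$\operatorname{osc}b^{T+1}\le(1-\beta)\operatorname{osc}b^T+\operatorname{osc}\Psi(0).$$

Hence $\operatorname{osc}b^T\asymp\lambda\|\delta\|_2$ uniformly in $T$. Equation (7) and Lemma 3 finish the proof. □

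**The ordering condition.** Take a model satisfying (H1)–(H5) with $P(p_Y<1/K)>0$, and add a large constant to all logits on that event. This preserves $p$, boundedness and (H1)–(H4), but makes

$$\mathbb E_1[e^{z_1}-e^{z_2}]=\frac K{K-1}\,\mathbb E_1\Big[(p_1-1/K)\sum_ke^{z_k}\Big]<0.$$

Then $b^1$ has the same order as $\delta$. Equation (7) and Lemma 3 give $L_1<0$ for $\delta\ne0$.

### A.6 Theorem 4 (Finite-sample law)

By adjusting constants, we may assume that $N$ is large. Let $\Gamma_y$ be the probability that the first query is covered when it is drawn from class $y$, with all other sampling unchanged. Then

$$\mathrm{cov}_{N,M,T}=\langle\pi,\Gamma\rangle+\langle\delta,\Gamma\rangle. \tag{13}$$

Write $m$ for the calibration label frequencies, $\hat\Psi$ and $\hat b^T$ for the empirical map and iterates, and $k^\star=\lceil(N+1)(1-\alpha)\rceil$.

**Step 1. Class coverages.** On the compact set $\{v:\max v=0,\ \operatorname{osc}v\le2B\}$, the functions $p_k/Z_v$ are uniformly bounded, bounded away from zero and Lipschitz in $v$. Fixing the class of one query changes their expected pooled averages by $O(1/N)$.

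Apply Hoeffding's inequality to $m$, to the averages of $e^{z_k}$, and to these functions on a $1/N$-net. The net has polynomial size in $N$. With probability $1-O(1/N)$,

$$\operatorname{osc}(\hat b^1-b^1)+\sup_{\operatorname{osc}v\le2B}\operatorname{osc}\big(\hat\Psi(v)-\Psi(v)\big)=O(\epsilon_N).$$

Equation (12) for $\hat\Psi$ then gives $\operatorname{osc}(\hat b^T-b^T)=O(\epsilon_N)$, uniformly in $T\le\infty$.

Let $\tilde t$ be the $k^\star$-th largest calibration margin under the deterministic bias $b^T$. It is independent of the query. On the event above, the fitted query margin and threshold are within $O(\epsilon_N)$ of $V_y(b^T)$ and $\tilde t$. The density bound therefore gives

$$\Gamma_y=\mathbb EF_y(b^T,\tilde t)+O(\epsilon_N).$$

The empirical distribution function of $N$ independent observations has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ (Massart, 1990). Thus $\langle\pi,F(b^T,\tilde t)\rangle=1-\alpha+O(\epsilon_N)$ with probability $1-O(1/N)$. All coordinates of $F$ move in the same direction with the threshold, so each changes by at most $K$ times the change in their mean. For the calibrated population threshold $t$, we conclude that

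$$\Gamma_y=F_y(b^T,t)+O(\epsilon_N),\qquad\langle\delta,\Gamma\rangle=-L_T+O(\epsilon_N\|\delta\|_2).$$

**Step 2. An exchangeable comparison.** The term $\langle\pi,\Gamma\rangle$ is the coverage when the first query alone is drawn with prior $\pi$. In this experiment, that query and the calibration data form $N+1$ independent, identically distributed pairs.

Let $\bar m$ be the label frequencies of these $N+1$ pairs. Let $\bar b$ be the $T$-th iterate on the same pool with target $\bar m$, and set $\bar b=0$ if a class is absent. This bias is symmetric in the $N+1$ pairs. The descending rank $R$ of the query margin among their margins under $\bar b$, with random tie-breaking, is therefore uniform on $\{1,\dots,N+1\}$.

Except with exponentially small probability, $\min_km_k\ge1/(2K)$. On that event, $\operatorname{osc}(\log m-\log\bar m)=O(1/N)$ and $\operatorname{osc}\bar b\le2B+\log(4K)$. The two empirical maps, and their first iterates, differ exactly by $\log m-\log\bar m$. Equation (12) gives $\operatorname{osc}(\hat b^T-\bar b)\le c/N$ for a constant $c$.

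**Step 3. Few ranks can change.** Cover the biases with oscillation at most $2B+\log(4K)$, modulo constants, by a $1/N$-net in oscillation. Their margins lie in a fixed bounded interval, which we cover by a $1/N$-grid.

Fix a net point and an interval of length $(4c+4)/N$ centered at a grid point. The number of the $N+1$ true-label margins in this interval is binomial. By the density bound, its mean is at most a constant $\mu$, so it exceeds $s$ with probability at most $e^{2\mu-s}$. There are polynomially many such choices. With probability $1-O(1/N)$, it follows that every interval of length $4c/N$ contains at most $s=O(\log N)$ margins, simultaneously for all these biases.

The query is covered exactly when fewer than $k^\star$ calibration margins exceed its margin under $\hat b^T$. Passing from $\bar b$ to $\hat b^T$ can alter its comparison only with points whose $\bar b$-margin is within $2c/N$ of its own. Thus, outside an event of probability $O(1/N)$, $R\le k^\star-s$ implies coverage and $R>k^\star+s$ implies noncoverage. Uniformity of $R$ gives

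$$\langle\pi,\Gamma\rangle=1-\alpha+O(\log N/N).$$

Substitution in Eq. (13) proves the error bound. For large $c_4$, the condition $\lambda\|\delta\|_2\ge c_4\epsilon_N$ makes this error at most half the lower bound on $L_T$ from Theorem 3. □

### A.7 Theorem 5 (Exact worst case)

The upper bound follows from the definition of $L^\star$. For the lower bound, fix $0<\varepsilon<\min(\alpha,1-\alpha)/8$ and $0<\nu\le\varepsilon$. Draw $I$ uniformly from the classes and, independently, $\xi$ uniformly from $[\varepsilon,\varepsilon+\nu]$. Set

$$p_I=1-\xi,\qquad p_k=\frac{\xi}{K-1}\quad(k\ne I),\qquad z=\log p,$$

and draw $Y$ from $p$.

This model satisfies (H4) and (H5), with $B$ independent of $\nu$. Also $a_C=\mathbb E(1-K\xi/(K-1))^2\ge1/4$. The event $Y\ne I$ has probability at most $2\varepsilon<\alpha$ and gives negative margins. On $Y=I$, the margin is positive and has a continuous positive density on an interval. The $\alpha$-quantile lies in the interior of that interval, which proves (H2).

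Given $Y=I=y$, Eq. (8) becomes

$$V_y(b)=\log\frac{1-\xi}{\xi}+h_y,\qquad h_y=b_y-\log\frac{\sum_{k\ne y}e^{b_k}}{K-1}.$$

If $\delta_i>\delta_j$, then $h_j-h_i\ge b_j-b_i$. By Eq. (6), this has a positive lower bound independent of $\nu$. For sufficiently small $\nu$, every such class-$i$ margin is therefore below every such class-$j$ margin.

Let $e'_y$ be the miscoverage conditional on $Y=I=y$. We have shown that $\delta_i>\delta_j$ and $e'_j>0$ imply $e'_i=1$. Thus $e'$ fills coordinates in decreasing order of $\delta$, so it maximizes $\langle\delta,\cdot\rangle$ among vectors in $[0,1]^K$ with the same sum. The actual miscoverages satisfy $\|e-e'\|_\infty\le2\varepsilon$ and $\langle\pi,e\rangle=\alpha$. The value of this linear program is continuous in the prescribed sum. Hence $L=\langle\delta,e\rangle\to L^\star(\delta)$ as $\varepsilon\to0$. □

### A.8 Theorem 6 (Partial symmetry and a counterexample)

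**Part (a).** Assume without loss of generality that $\delta_1>0$. Then $\mathbb E_wp_1>\pi_1$, so Eq. (2) forces $r=b_2-b_1>0$. Class-one margins decrease by $r$ and class-two margins increase by $r$.

Let $t_0$ be calibrated for the zero bias. If $F_1(b,t)>F_1(0,t_0)$, then $t+r\le t_0$. This gives $t-r<t_0$ and $F_2(b,t)\ge F_2(0,t_0)$, contradicting calibration. Thus $F_1$ cannot increase and, by calibration, $F_2$ cannot decrease. Equation (3) gives $L\ge L_{\rm fix}$.

**Part (b).** For $\delta$ supported on $A$, invariance gives $L_{\rm fix}=0$ and $C\delta=a\delta$, where $a=\mathbb E_i[p_i-p_j]>0$. Sort all classes by decreasing $b$. As in Eq. (11), $\delta(S_j\cap A)=\delta(S_j)\le0$. Lemma 2 orders the coverages within $A$. Applying Eq. (7) to the ordered set $A$ gives $L\ge0$.

**Part (c).** Draw $p$ from the following mixture, put $z=\log p$, and draw $Y$ from $p$.

1. With weight $3(\alpha-0.2475\,\varepsilon)$, use $(\frac14,\frac14,\frac12)$ with probability $\frac49$ and $(\frac25,\frac25,\frac15)$ with probability $\frac59$.
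2. With weight $\varepsilon$, use a uniformly random cyclic shift of $(\xi,0.9-\xi,0.1)$, where $\xi$ is uniform on $[0.29,0.31]$.
3. With the remaining weight, use $(\frac13,\frac13,\frac13)$.

The weights are positive for small $\varepsilon>0$, and each component has uniform mean. At cutoff $0.3$, class $y$ has miscoverage $3\,\mathbb E[p_y\mathbf 1\{p_y<0.3\}]$. Within the three components this equals $1/3$, $0.2475$ and $0$, respectively, for every $y$. All classes therefore have miscoverage $\alpha$ at $t_0=\log(3/7)$, and $L_{\rm fix}=0$.

Near $(0,t_0)$, only the coordinate $\xi$ can cross the threshold, so $F$ is smooth there. At the crossing, the competitor weights are $6/7$ and $1/7$. Define $(\Theta v)_y=\frac67v_{y+1}+\frac17v_{y+2}$, with cyclic indices. Equation (8) gives, for some $g>0$,

$$F(v,t)=(1-\alpha)\mathbf 1+g\big[(I-\Theta)v-(t-t_0)\mathbf 1\big]+O\big(\|v\|^2+|t-t_0|^2\big).$$

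The implicit function theorem gives $b=-\lambda J^+C\delta+O(\lambda^2\|\delta\|^2)$ modulo constants, and $t-t_0=O(\lambda\|\delta\|)$. Hence

$$L=\lambda g\,\delta^\top(I-\Theta)J^+C\delta+O(\lambda^2\|\delta\|^3).$$

Here $C=3\,\mathbb E[pp^\top]$ and $J=(I-C)/3$. The second component makes $C$ positive definite.

Put $x=(1,1,-2)$. In the first and third components, $p-\pi$ is parallel to $x$. Thus, as $\varepsilon\to0$, the restriction of $C$ to zero-sum vectors tends to $c\,xx^\top/\|x\|^2$ with $0<c<1$. The restriction of $J^+C$ then tends to a positive multiple of $xx^\top$. For $u=(3,-2,-1)$,

$$(I-\Theta)x=\tfrac37(1,6,-7),\qquad u^\top(I-\Theta)x=-\tfrac67,\qquad x^\top u=3.$$

Therefore $u^\top(I-\Theta)J^+Cu<0$ for a sufficiently small fixed $\varepsilon>0$. Taking $\delta=su$ proves the claim. □

### A.9 Theorem 7 (Area law)

Expectations without a subscript are under the calibration law.

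**Step 1. An exact identity.** Put $s_y=\delta_y/\pi_y$ and $\bar s=\langle p,s\rangle=\mathbb E[s_Y\mid z]$. Then $\mathbb E\bar s=0$, $\mathbb E\bar s^2=\chi^2$ and $|\lambda\bar s|\le\sigma$. The pooled logit law has density $h=1+\lambda\bar s\ge1/2$ with respect to the calibration law.

Integrating over $q$ gives $\mathcal A(v)=-\mathbb E[s_Y\log p^v_Y]$. This is finite because $\mathbb E[-\log p_Y]\le\log K$. Define $\varphi=h\,p^b_Y/p_Y$. Equation (2) gives

$$\mathbb E[\varphi\mathbf 1\{Y=y\}]=\mathbb E[hp^b_y]=\pi_y,$$

so $\mathbb E[\varphi\mid Y]=1$. Consequently,

$$\mathcal A(b)-\mathcal A(0)=\mathbb E[\bar s\log(1+\lambda\bar s)]+\mathbb E[s_Y(\varphi-1-\log\varphi)]. \tag{14}$$

Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the first term differs from $\lambda\chi^2$ by at most $\sigma\lambda\chi^2$.

**Step 2. The remainder.** Since $\varphi-1-\log\varphi\ge0$, the second term in Eq. (14) has absolute value at most

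$$\frac\sigma\lambda\,\mathbb E[-\log\varphi]=\frac\sigma\lambda\Big(\mathbb E[-\log h]+\mathbb E\,\mathrm{KL}(p\,\|\,p^b)\Big).$$

The same logarithm bound gives $\mathbb E[-\log h]\le\lambda^2\chi^2$.

Let $Q=\mathbb E_w\langle b,p^b-p\rangle$. Its integrand is $\mathrm{KL}(p\|p^b)+\mathrm{KL}(p^b\|p)$, and $h\ge1/2$. Thus $\mathbb E\,\mathrm{KL}(p\|p^b)\le2Q$. Equations (9) and (10) give

$$Q=b^\top\bar Jb\ge\tfrac12e^{-\omega}\gamma\,\mathrm{Var}_\pi(b).$$

On the other hand, $\langle b,p\rangle=\mathbb E[b_Y\mid z]$, so the Cauchy–Schwarz inequality gives

$$Q=-\lambda\,\mathbb E[\bar s\langle b,p\rangle]\le\lambda\sqrt{\chi^2\,\mathrm{Var}_\pi(b)}.$$

Together these imply $Q\le2e^\omega\lambda^2\chi^2/\gamma$. The total error in Eq. (14) is therefore at most

$$\sigma\lambda\chi^2\Big(2+\frac{4e^\omega}{\gamma}\Big)\le\frac{6\sigma e^\omega}{\gamma}\,\lambda\chi^2.$$

**Step 3. Bias range.** Lemma 1 needs no symmetry. Sorting $b$ and using $\rho$ from Appendix A.3, we obtain

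$$\rho(1-e^{-\omega})\le-\lambda(C\delta)(S_1)\le\lambda\|\delta\|_1/2\le\sigma/2.$$

Hence $\omega=O(\sigma)$ as $\sigma\to0$. □
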